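# How Many Ranks Does Stochastic Control Need? A Logarithmic Threshold for Higher Rank Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher rank signatures describe a stochastic process together with its filtration. To determine the value of an $N$-step control problem exactly, their rank must grow linearly in $N$. We study the rank needed for a uniform approximation when the controller has $k$ states and the driving process is arbitrary. Rank $N^{o(1)}$ suffices if and only if $k=o(\log N)$. More precisely, rank $(2+k^{-1}\log(N/\varepsilon))^{O(k)}$ gives accuracy $\varepsilon$, whereas for $k$ up to a constant multiple of $\log N$, constant accuracy already requires rank $2^{\Omega(k)}$. The same examples show that $O(\log N)$ controlled states can force nested simulation to use $\exp(N^{\Omega(1)})$ paths.

## 1. Introduction

The expected signature of a bounded discrete-time process determines its law. The value of a control problem also depends on the filtration. Aldous [Ald81] recorded this dependence in the prediction process $\hat X^1_t=\mathbb P[X\in\cdot\,|\mathcal F_t]$, and Hoover and Keisler [HK84] obtained a hierarchy by iterating conditional expectations. Bonnier, Liu and Oberhauser [BLO23] showed that the law of the $r$-th iterate $\hat X^r$ is encoded by the expected signature of rank $r+1$.

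Horvath, Lemercier, Liu, Lyons and Salvi [HLLLS23] used these features for Distribution Regression of optimal stopping values, and proposed the method for other control problems. For natural filtrations they use signature rank $2$, with a guarantee on compact families of models. Their guarantee for all models needs signature rank $N+1$. By [BBP21], no smaller rank determines every stopping value exactly.

Each additional rank is another layer of conditional expectations, so rank $N+1$ is as deep as dynamic programming itself. In this paper we determine when a subpolynomial rank gives a uniform approximation. The argument has three parts.

1. **Regression error and equivalent models.** The best uniform error of signature regression is half the largest difference in value between two models with the same features.
2. **Removing one state.** Away from a reference trajectory the controller has only $k-1$ states. A recursion in both $k$ and $N$ turns this observation into an upper bound.
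3. **Multiplying the rank.** We construct problems in which six additional states multiply the required rank.

Let $\mathsf r(k,N,\varepsilon)$ be the least $r$ such that, for every $k$-state, $N$-step problem with one-step costs in $[-1,1]$, any two models with the same law of $\hat X^r$ have values within $\varepsilon$. The problems are defined in Section 2. Throughout, $\log$ has base $2$.

**Theorem 1.1.** *There is an absolute constant $C$ such that the following hold.*

1. *For all $k,N\ge1$ and $0<\varepsilon\le1$,*
$$\mathsf r(k,N,\varepsilon)\le\Big(2+\frac{\log(N/\varepsilon)}{k}\Big)^{Ck}.$$
2. *If $j,m$ are positive integers with $6j+1\le k$ and $j\,8^{m+1}\le\log N$, then*
$$\mathsf r(k,N,1/2)\ge\big\lfloor\tfrac18\log N\big\rfloor\,m^{j-1}.$$
*Two actions and a total cost in $\{0,1\}$ suffice for this bound.*
3. *Let $k=k(N)$ and $N^{-O(1)}\le\varepsilon\le1/2$. Then*
$$\mathsf r(k,N,\varepsilon)\le N^{o(1)}\quad\Longleftrightarrow\quad k=o(\log N).$$

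The bounds do not involve the dimension of the driving process or the number of actions. No Markov or mixing assumption is made.

The closest earlier result is due to Chen and Goldberg [CG18]. They approximate optimal stopping values with payoffs in $[0,1]$ by conditional expectations nested to depth $O(1/\varepsilon)$, whatever the horizon. Part (2) shows that such a bound cannot extend to finite-state control. For general control, the dual iteration of [CMLY20], which extends [CG07], is shown to terminate in $N+1$ steps. The guarantees of [S+22] for decision processes with exogenous inputs contain a problem-dependent hindsight bias. Those of [CCG25] concern packing problems with error $\varepsilon N$. The exponential simulation lower bound of [KMN02] uses exponentially many controlled states.

We borrow several tools from combinatorial optimization: scaling with reduced costs [Gab85], multiplicative price updates [GK07], and their combination with blocking flows [AKR12]. Our examples combine delayed information, as in [HK84, BBP21], with the tribes construction of [BL85], which is used for small-width programs in [BV10].

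**Outline:** Section 2 introduces the control problems and relates $\mathsf r$ to signature regression. Section 3 describes the construction behind the upper bound, and Section 4 gives the examples. Section 5 lists open questions. All proofs are in Appendix A.

## 2. Theoretical Background

We use the following notation.

- Time runs over $\{0,\dots,N\}$, and $[k]=\{1,\dots,k\}$.
- A filtered process $\mathbb X=(\Omega,(\mathcal F_t),\mathbb P,X)$ is an adapted process with values in a compact set $\mathcal K\subset\mathbb R^d$.
- $\mathbb E_t$ is conditional expectation given $\mathcal F_t$. All $\sigma$-fields are completed, and inequalities between random variables hold almost surely.
- $C$ denotes an absolute constant that may change from line to line.

### 2.1. Prediction processes and control problems

Set $\hat X^0=X$ and $\hat X^{r+1}_t=\mathbb P[\hat X^r\in\cdot\,|\mathcal F_t]$. The last entry of $\hat X^{r+1}$ is the Dirac mass at $\hat X^r$, so each prediction process determines the earlier ones. We write $\mathbb X\sim_r\mathbb Y$ when $\hat X^r$ and $\hat Y^r$ have the same law.

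**Definition 2.1.** A *$k$-state control problem* has live states $[k]$, an absorbing cost-free state $0$, and a finite action set. The controller starts in state $1$. At each time $t<N$, knowing $\mathcal F_t$ and its own past, it chooses an action $a$. If its state is $i\in[k]$, it pays $g_t(i,a;X_0,\dots,X_{t+1})\in[-1,1]$ and moves to $i'$ with probability $P_t(i'|i,a;X_0,\dots,X_{t+1})$. The functions $g_t,P_t$ are continuous. The least expected total cost is denoted by $v(\mathbb X)$.

We call a controller in state $0$ *dead*. Optimal stopping has $k=1$. Other examples are switching among $k$ regimes, swing options with $k$ rights, and inventory control with $k$ stock levels.

### 2.2. Higher rank signatures and uniform regression

Let $S^1$ be the time-augmented signature. Recursively, $S^{r+1}(\hat X^r)$ is the time-augmented signature of $t\mapsto\mathbb E_t[S^r(\hat X^{r-1})]$. We use two known facts.

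- Linear functionals of $S^{r+1}$ are uniformly dense in the continuous functions on the compact path space of $\hat X^r$. See [BLO23] and [HLLLS23, Appendices A and C].
- The laws of $\hat X^N$, as $\mathbb X$ ranges over all filtered processes in $\mathcal K$, form a weakly compact set. See [BBP21] and [HLLLS23, Corollary C.3].

**Proposition 2.2.** *For every control problem and every $r\le N$,*
$$\inf_{\lambda}\ \sup_{\mathbb X}\big|v(\mathbb X)-\langle\lambda,\mathbb E[S^{r+1}(\hat X^r)]\rangle\big|=\frac12\sup_{\mathbb X\sim_r\mathbb Y}|v(\mathbb X)-v(\mathbb Y)|,$$
*where $\lambda$ ranges over continuous linear functionals. No nonlinear function of this expected signature has a smaller uniform error.*

Thus Theorem 1.1 is also a statement about linear regression on signatures of rank $\mathsf r+1$.

## 3. Algorithm

We construct nearly optimal strategies and count only the depth to which conditional expectations are nested.

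### 3.1. Ranks and subproblems

Realize the transitions with independent uniform variables $U_1,\dots,U_N$, and add $U_1,\dots,U_t$ to $\mathcal F_t$. Put $\mathcal A_r=\sigma(\hat X^r,U)$. Integrating against $\hat X_t^{r+1}$ and the future uniform variables gives
$$\xi\in L^\infty(\mathcal A_r)\ \Longrightarrow\ \mathbb E_t\xi\text{ is a function of }(\hat X_t^{r+1},U_1,\dots,U_t).\tag{3.1}$$
A random object has *rank $r$* if it is $\mathcal A_r$-measurable. Pathwise operations preserve rank, and conditional expectation raises it by at most one.

In this section a *problem* consists of $\mathcal F_{t+1}$-measurable next states $f_t(i,a)\in\{0,\dots,k\}$ and bounded random costs $g_t(i,a)$. The costs need not be adapted. The problem has *size* at most $B$ if the cost of every action sequence, from every state and over every time interval, lies in $[-B,B]$. Its value is
$$D_t(i)=\min_a\mathbb E_t\big[g_t(i,a)+D_{t+1}(f_t(i,a))\big],\qquad D_N=0,\quad D_t(0)=0.$$

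Let $R_k(N,B)$ be the least $R$ with the following property. For every problem of rank $\rho$, with $k$ states, horizon at most $N$ and size at most $B$, and for every start $(t,i)$, some strategy of rank $\rho+R$ has conditional expected cost at most $D_t(i)+1$.

By scaling, accuracy $\kappa$ requires additional rank at most $R_k(N,B/\kappa)$. Clearly $R_0=0$ and $R_k(1,B)\le1$.

**Theorem 3.1.** *There is an absolute constant $C_0$ such that, if $L=2^\ell$ divides $N$, $\ell\ge C_0$ and $B\ge1$, then*
$$R_k(N,B)\le C_0\ell^9\sum_{j:\,1\le2^j\le BL^{C_0}}\Big(1+R_{k-1}(N,2^j)+R_k(N/L,2^j)\Big).$$

Each term removes a state or divides the horizon by $L$. For the threshold in Theorem 1.1 it is essential that the sizes grow by a power of $L$, and not by a power of $N$.

Divide time into $L$ equal blocks with boundaries $t_0,\dots,t_L$. Greek subscripts refer to boundaries, so $\mathbb E_\beta=\mathbb E_{t_\beta}$ and $D_\beta=D_{t_\beta}$. Fix
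$$\eta=c/\ell,\qquad\theta=1/(100L),$$
where $c>0$ is a sufficiently small absolute constant.

A *call* solves finitely many subproblems simultaneously, to accuracy $L^{-3}$, and takes a bounded number of layers of conditional expectations. Each subproblem either has $k-1$ states or lives on one block.

Let $W_\beta(i)$ be bounded and adapted, with $W_L=0$. For $t$ in block $\beta$, write $V_t^W(i)$ for the value of the problem on that block with terminal cost $W_{\beta+1}$. We call $W$ a *subsolution* if
$$W_\beta(0)=0,\qquad W_\beta(i)\le V_\beta^W(i).$$
Subsolutions lie below $D$, and their maximum is a subsolution. A problem is *normalized* if $V^0_\beta(i)\ge0$ and $D_\beta(i)\le1$ for all $\beta,i$.

**Proposition 3.2.** *For a normalized problem, $O(\ell^9)$ successive calls produce a subsolution $W\ge0$ with $D-W\le1/2$ at every boundary and state.*

Theorem 3.1 follows by subtracting $W$, rescaling and repeating. In the rest of this section the problem is normalized, and we fix a starting state $i_0\in[k]$.

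### 3.2. Relays and excursions

An ordinary trajectory may die early, so our reference trajectory is allowed to restart for a fee.

**Definition 3.3.** A *relay* arrives at boundary $\beta$ in a state $\bar\sigma_\beta$, with $\bar\sigma_0=i_0$. It then does one of two things, in an adapted way.

- It *pauses*, spending the block in state $0$. Its cost is $c_\beta=1$.
- It chooses $j_\beta\in[k]$ and plays a strategy from $(t_\beta,j_\beta)$. Its cost is $c_\beta=\mathbf 1_{j_\beta\ne\bar\sigma_\beta}+\mathbb E_\beta[\text{cost of the block}]$.

Its state within the block is $\sigma_t$, and its state at the end is $\bar\sigma_{\beta+1}$.

We may always assume $0\le c_\beta\le3$. Indeed, replacing a block of expected cost above $2$ by a pause saves more than $1$ and adds at most one later fee. Let $w_\beta=\mathbb E_\beta\mathbf 1_{\bar\sigma_{\beta+1}=0}$. Every arrival in state $0$ before the last boundary is followed by a cost of at least $1$, so
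$$\mathbb E_0\sum w_\beta\le1+\mathbb E_0\sum c_\beta.\tag{3.2}$$

**Definition 3.4.** An *excursion* from boundary $\beta$ chooses $j\in[k]$, pays $\mathbf 1_{j\ne\bar\sigma_\beta}$, and plays block $\beta$ freely from $j$. Write $x_t$ for its state. At each later boundary $\gamma<L$ the following rules apply.

1. It may *return*, paying $\mathbf 1_{x_\gamma\ne\bar\sigma_\gamma}$. This ends the excursion.
2. If it is dead, it must return in the *forced* variant. In the *free* variant it may instead quit and pay nothing further.
3. Otherwise it plays block $\gamma$ subject to *capture*. Its *contact time* is the first $t\in[t_\gamma,t_{\gamma+1})$ with $x_t\ne0$ and $\sigma_t\in\{x_t,0\}$. At that time an independent coin captures it with probability $\eta$.

A captured excursion copies the relay for the rest of the block if $\sigma_t=x_t$. If $\sigma_t=0$, it follows a prescribed strategy whose expected remaining block cost is at most $V_t^0(x_t)+1$. In both cases it must return at the next boundary.

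One call supplies the prescribed strategies. Before contact only $k-1$ live states are available, and capture limits the number of contacts.

For an excursion $e$, let $T$ be the boundary at which it returns, with $T=L$ if it does not. It *covers* blocks $\beta,\dots,T-1$. Given adapted prices $0\le p_\gamma\le13L$, define
$$G(e)=\sum_{\gamma=\beta}^{T-1}c_\gamma-\operatorname{cost}(e),\qquad p(e)=\sum_{\gamma=\beta}^{T-1}p_\gamma,\qquad h_\beta^p=\operatorname*{ess\,sup}_e\mathbb E_\beta[G(e)-p(e)].$$
Here costs include fees, and expectations also average over the coins.

Put $b_\beta=\mathbb E_\beta\sum_{\gamma\ge\beta}(c_\gamma-p_\gamma)$. Let $W_\beta^p(i)$ be the least expected remaining cost of an ongoing excursion in state $i$ at boundary $\beta$, when it is also charged $b_T$ at its end. Then
$$h_\beta^p=b_\beta-\min_{j\in[k]}\big(\mathbf 1_{j\ne\bar\sigma_\beta}+V_\beta^{W^p}(j)\big).\tag{3.3}$$

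**Lemma 3.5.** *With $O(\ell^2)$ calls one obtains an adapted $\hat W$ with $W^p\le\hat W\le W^p+\theta$, and excursions $e_\beta$ with $\mathbb E_\beta[G(e_\beta)-p(e_\beta)]\ge h_\beta^p-\theta$.*

When no excursion is profitable, the capture rule has little effect.

**Lemma 3.6.** *Suppose that $h^q_\beta\le0$ for all $\beta$. In the free variant suppose also that $\sum c_\beta\le256$. Then $W_0^q(i_0)=b_0$, and for all $i\in[k]$,*
$$W_\beta^q(i)\le V_\beta^{W^q}(i)+\eta\,(q_\beta+258\,w_\beta).$$

### 3.3. Prices

**Lemma 3.7.** *In either variant, $O(\ell^6)$ calls produce prices $q$ with $h_\beta^q\le0$ for all $\beta$. Moreover:*

1. *In the forced variant they also produce a relay with costs $c'_\beta$ such that*
$$\mathbb E_0\sum q_\beta\le\frac2\eta\,\mathbb E_0\sum(c_\beta-c'_\beta)+3L\theta.$$
2. *In the free variant, with $\Delta=\mathbb E_0\sum c_\beta-D_0(i_0)$,*
$$\mathbb E_0\sum q_\beta\le(1+6\eta)\Delta+3L\theta.$$

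### 3.4. Overview of the algorithm

We begin with the relay that always pauses. Using the forced variant, we improve it and discard a part of the horizon that an optimal controller rarely reaches alive. This halves the bound on the relay's total cost. Once that cost is at most $256$, one application of the free variant gives the subsolution in Proposition 3.2.

## 4. Examples Requiring High Rank

### 4.1. Doors and hints

Let $Y_t,Z_t$ be independent fair bits, and let $\chi_t\in\{0,1\}$ be a function of $(Y_u)_{u<t}$. Consider the filtration
$$\mathcal F_t=\sigma\big(Y_u,Z_u\ (u<t),\ \chi_t\cdot(Y_t\oplus Z_t)\big).$$
Each of $Y_t$ and $Z_t$ is fair given $\mathcal F_t$. When $\chi_t=0$, they are also conditionally independent.

A *door* at time $t$ is a state in which the action $a\in\{0,1\}$ produces the bit $a\oplus Z_t$. This bit determines the next state. If $\chi_t=1$, the controller can use the hint $Y_t\oplus Z_t$ to produce $Y_t$, although it cannot predict $Y_t$. At times without a door we set $\chi_t=0$.

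### 4.2. The recursive construction

A *gadget* occupies a fixed time interval and is either *on* or *off*. This mode is determined when the gadget starts and affects only the variables $\chi_t$. The gadget has a *target* bit $J$, which is a function of its own $Y_t$. A controller passing through it produces an *output* bit $O$.

A gadget of level $0$ is a single door. Its target is $Y_t$, and $\chi_t=1$ exactly when it is on.

Fix $j,m$ as in Theorem 1.1(2). Put
$$n=8^m,\qquad m_1=\dots=m_{j-1}=m,\qquad m_j=\big\lfloor\tfrac18\log N\big\rfloor.$$
A gadget of level $i\ge1$ uses the states of level $i-1$ and six new states $\mathsf{wait}_s,\mathsf{passed}_s,\mathsf{done}_s$, where $s\in\{0,1\}$. It is entered in $\mathsf{wait}_0$ and consists of $m_i$ *stages* with targets $J_1,\dots,J_{m_i}$. Its own target is $J_{m_i}$. Set $J_0=0$ if it is on and $J_0=1$ if it is off.

Stage $b$ consists of $4^n$ *trials*. A trial has two consecutive *slots*, $s=0,1$. Each slot contains $n$ consecutive gadgets of level $i-1$, and these are on exactly when $s=J_{b-1}$. The transitions are as follows; in all other cases the state is unchanged.

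1. At the start of slot $s$, a controller in $\mathsf{wait}_s$ enters the first gadget of the slot. Output $1$ leads to the next gadget, or to $\mathsf{passed}_s$ after the last one. Output $0$ leads back to $\mathsf{wait}_s$.
2. After both slots, a controller in $\mathsf{passed}_s$ chooses between $\mathsf{wait}_s$ and the trial's *exit door*. This door has $\chi_t=1$, and the bit $y$ leads to $\mathsf{done}_y$.
3. After the last trial, a controller that is still waiting is sent through one final exit door.
4. The state $\mathsf{done}_y$ then becomes $\mathsf{wait}_y$ in the next stage. After the last stage it gives the output $y$.

Exit doors reuse the state of level $0$. Thus level $i$ uses $6i+1$ states.

Call a trial *valid* if all its $2n$ gadgets have target $1$. We define $J_b$ to be $Y_t$ at the exit door of the first valid trial, or at the final exit door if no trial is valid. This definition treats the two slots symmetrically, so $J_b$ reveals nothing about $J_{b-1}$.

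**Lemma 4.1.** *Conditionally on the information at entry, the target of a gadget is fair. If the gadget is on, some strategy achieves $O=J$ surely. If it is off and has level $i$, every strategy satisfies*
$$\mathbb P[J=y,\ O=1-y]\ge\gamma_i/2,\qquad y=0,1,$$
*where $\gamma_0=1/2$ and $\gamma_i=8^{-m_i}$ for $i\ge1$.*

Now concatenate $8^{m_j}$ gadgets of level $j$. If an output of one of these differs from its target, the controller pays $1$ and dies. There are no other costs. Let $X_0=(0,0)$, and let $X_{t+1}$ consist of $Z_t$ and the target of the level-$j$ gadget ending at time $t+1$ (or $0$ if none ends). All costs and transitions are functions of $X$.

Let $\mathbb X^{\rm on}$ and $\mathbb X^{\rm off}$ be the models in which the level-$j$ gadgets are all on and all off, respectively.

**Theorem 4.2.** *This problem has $6j+1$ live states and at most $N$ steps. With $d=m_1\cdots m_j$,*
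$$\mathbb X^{\rm on}\sim_{d-1}\mathbb X^{\rm off},\qquad v(\mathbb X^{\rm on})=0,\qquad v(\mathbb X^{\rm off})\ge1-1/e.$$

A *nested simulation algorithm* may draw a fresh path, or an independent continuation from any time on a path it has already drawn. Continuations are conditional on the full information $\mathcal F_t$. The algorithm observes $X$ and may choose its draws adaptively.

**Corollary 4.3.** *For this problem the following hold.*

1. *Append an unused coordinate in $[0,1]$ to $X$. Every uniformly continuous function of the expected signature of rank $d$ then has error greater than $1/4$ on some model with its natural filtration.*
2. *A nested simulation algorithm that estimates $v$ within $1/4$, with probability above $1/2$ in both models, must be allowed at least $2^d$ draws.*

The first statement covers the Gaussian signature kernels of [HLLLS23]. In the second, the choice $m=2$ and $j=\lfloor(\log N)/512\rfloor$ gives $\exp(N^{\Omega(1)})$ draws with $O(\log N)$ states.

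## 5. Summary and Future Work

- Signature regression of subpolynomial rank approximates all $k$-state control values exactly when $k=o(\log N)$.
- For fixed $k\ge7$ and fixed $\varepsilon\le1/2$, the required rank lies between constant multiples of $\log N\,(\log\log N)^{\lfloor(k-1)/6\rfloor-1}$ and $(\log N)^{Ck}$.

The following questions remain open.

- The exponents in these two bounds are both linear in $k$, but their bases differ. Which base is correct?
- We bound the rank, but not the truncation level of the signature or the number of training models. How large must those be?
- Does the same threshold hold for two-player zero-sum games?

## Appendix A. Proofs

*Proof of Proposition 2.2.* Backward induction in the dynamic programming equation shows that the value at time $t$ is a continuous function of $\hat X^{N-t}$, and that this function does not depend on the model. Hence $v(\mathbb X)=\mu(\psi)$, where $\mu$ is the law of $\hat X^N$ and $\psi$ is continuous.

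The set $\mathcal M$ of such laws is compact. It is also convex, since two models can be mixed by a coin observed at time $0$. Let $\pi$ be the continuous map recovering $\hat X^r$ from $\hat X^N$. The minimax theorem on the compact convex set $\mathcal M'=\operatorname{conv}(\mathcal M\cup-\mathcal M)$ gives
$$\inf_{\varphi\text{ continuous}}\ \max_{\nu\in\mathcal M'}\nu(\psi-\varphi\circ\pi)=\max\{\nu(\psi):\nu\in\mathcal M',\ \pi_*\nu=0\}.$$
A measure on the right has mass zero. It is therefore $\frac12(\mu-\mu')$ with $\mu,\mu'\in\mathcal M$ and $\pi_*\mu=\pi_*\mu'$. Density of linear signature functionals proves the identity. The last assertion holds because equivalent models have the same features. ∎

*Proof of Lemma 3.5.* Write $W=W^p$. For $\beta<L$ its value in state $0$ is explicit. It is $b_\beta+\mathbf 1_{\bar\sigma_\beta\ne0}$ in the forced variant, and the minimum of this and $0$ in the free variant.

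Let $K_t(i)$ be the expected remaining cost after capture at $(t,i)$, including the terminal charge. By dynamic programming, $W$ is the value of the problem in which the excursion is stopped at its first contact and charged
$$(1-\eta)V_t^W(i)+\eta K_t(i).\tag{A.1}$$
Before it is stopped, its live state lies in $[k]\setminus\{\sigma_t\}$, with $\sigma_t\ne0$. After an adapted relabelling this is a problem with $k-1$ states. When contact occurs at a boundary, we first compare (A.1) with the cost of returning.

Suppose we have continuation strategies from all boundaries and states, with expected costs $W\le\hat W\le W+\delta$. Solve the block problems with terminal cost $\hat W$, and evaluate the resulting strategies. Use their costs in place of $V^W$ in (A.1), and solve the $(k-1)$-state problem. Concatenating the strategies gives new continuations with error at most
$$(1-\eta)\delta+2L^{-3}.$$

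Start with the strategies that return immediately. Block costs are nonnegative in conditional expectation and $|b|\le16L^2$, so the initial error is $O(L^2)$. After $O(\ell/\eta)$ repetitions the error is at most $\theta/2$. One more block call, together with (3.3), supplies the excursions $e_\beta$. ∎

*Proof of Lemma 3.6.* Write $W=W^q$. The option to return gives $W_\beta(i)\le b_\beta+\mathbf 1_{i\ne\bar\sigma_\beta}$.

Play subject to capture is a particular randomized block strategy. Its expected cost is therefore at least $V^W_\beta(i)$, which by (3.3) is at least $b_\beta-\mathbf 1_{i\ne\bar\sigma_\beta}$. Hence $W_0(i_0)=b_0$, and $W_\beta(i)\ge b_\beta-1$ for live $i$. In the free variant $b_\beta\le256$, so the formula for state $0$ gives, in both variants,
$$W_\beta(i)\ge b_\beta-256\qquad(0\le i\le k).\tag{A.2}$$

Let an ongoing excursion follow a strategy that is optimal for $V^W_\beta(i)$, unless it is captured. If $\tau$ is its contact time, then
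$$W_\beta(i)\le V^W_\beta(i)+\eta\,\mathbb E_\beta\big[(K_\tau(x_\tau)-V^W_\tau(x_\tau))\mathbf 1_{\rm contact}\big].$$

Suppose first that $\sigma_\tau=0$. Then $K_\tau\le V_\tau^0+2+\mathbb E_\tau b_{\beta+1}$, whereas (A.2) gives $V_\tau^W\ge V_\tau^0+\mathbb E_\tau b_{\beta+1}-256$. These contacts contribute at most $258w_\beta$ to the expectation.

All other contacts have $x_\tau=\sigma_\tau$, and the relay is not pausing. The integrand then equals $\Psi_\tau$, where
$$\Psi_t=\mathbb E_t[\text{remaining block cost of the relay}+b_{\beta+1}]-V_t^W(\sigma_t).$$
The Bellman inequality makes $\Psi$ a supermartingale on the block. Its terminal value is $b_{\beta+1}-W_{\beta+1}(\bar\sigma_{\beta+1})\ge0$, so $\Psi\ge0$. By optional sampling and (3.3), these contacts contribute at most
$$\Psi_{t_\beta}=b_\beta+q_\beta-\mathbf 1_{j_\beta\ne\bar\sigma_\beta}-V_\beta^W(j_\beta)\le q_\beta+h_\beta^q\le q_\beta.\qquad∎$$

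*Proof of Lemma 3.7.* Put $M=6L$, $\Lambda=\ln(M/\theta)$ and $n=\lceil\Lambda/\eta^3\rceil=O(\ell^4)$. Start with $p^0_\beta=\theta$.

*Step 1: the price update.* In round $j=0,\dots,n-1$, apply Lemma 3.5 to $p^j$. Call $\beta$ *active* if $\mathbb E_\beta[G(e_\beta)-p^j(e_\beta)]\ge0$. Consider the greedy play that follows the relay and launches $e_\beta$ whenever it is at an active boundary not covered by an earlier excursion.

Let $z_\beta^j$ be the probability, over the coins alone, that this play covers block $\beta$. It is adapted, and it equals $1$ when $\beta$ is active. Let $\Gamma_j$ be the $\mathbb E_0$-expectation of the sum of $G(e)$ over the launched excursions. Conditioning at each launch gives
$$\mathbb E_0\sum_\beta z_\beta^jp_\beta^j\le\Gamma_j.\tag{A.3}$$
Update the prices by
$$p_\beta^{j+1}=\min\{M,\ (1-\eta^2)(1+\eta z_\beta^j)p_\beta^j\}.$$
Finally set
$$\bar p=\frac1n\sum_{j<n}p^j,\qquad\bar P=\mathbb E_0\sum\bar p_\beta,\qquad q=\frac{\bar p}{1-2\eta}+\theta.$$
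This takes $O(\ell^6)$ calls, and $q\le13L$.

*Step 2: no excursion is profitable.* At an active boundary, $p^j_\beta\le\mathbb E_\beta G(e_\beta)\le3L$, so the cap $M$ does not bind. If $\beta$ is active in $\nu$ rounds, it follows that
$$\theta(1+\eta)^\nu(1-\eta^2)^n\le M,$$
and hence $\nu\le2\eta n$.

In an inactive round, every excursion $e$ from $\beta$ satisfies $\mathbb E_\beta G(e)\le\mathbb E_\beta p^j(e)+\theta$. The set of inactive rounds is known at boundary $\beta$. Averaging over it, and using that prices are nonnegative, gives $\mathbb E_\beta G(e)\le\mathbb E_\beta q(e)$. Thus $h^q\le0$.

*Step 3: the forced variant.* We have $p^{j+1}\le p^j-\eta^2p^j+\eta z^jp^j$. Summing and using (A.3) yields
$$\eta^2n\bar P\le L\theta+\eta\sum_j\Gamma_j.$$
Since $\eta^2n\ge1$, we obtain $\mathbb E_0\sum q_\beta\le2\eta^{-1}\max_j\Gamma_j+3L\theta$.

For each round and each of the finitely many coin outcomes, the greedy play is a relay. Its fees as a relay are at most the fees already charged. Choose, conditionally on $\mathcal F_0$, the one with least expected cost. It saves at least $\max_j\Gamma_j$, which proves (1).

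*Step 4: the free variant.* For the analysis only, put
$$a_\beta=c_\beta+\mathbb E_\beta D_{\beta+1}(\bar\sigma_{\beta+1})-D_\beta(\bar\sigma_\beta).$$
Since $0\le D\le1$ at boundaries, every fee is at least the change in $D$ that it buys. Hence $0\le a_\beta\le4$ and $\mathbb E_0\sum a_\beta=\Delta$. For the same reason, every excursion satisfies
$$\mathbb E_\beta[\operatorname{cost}(e)+D_T(\bar\sigma_T)]\ge D_\beta(\bar\sigma_\beta).$$
This says that $\mathbb E_\beta G(e)\le\mathbb E_\beta a(e)$. Together with (A.3) it gives
$$\mathbb E_0\sum_\beta z_\beta^j(p_\beta^j-a_\beta)\le0.\tag{A.4}$$

Let $\Phi_\beta(x)=x-(1+\eta)a_\beta\ln x$. It increases on $[M,\infty)$, so capping a price can only lower it. Using $(1+\eta)\ln(1+\eta z)\ge\eta z$ for $z\in[0,1]$, we find
$$\Phi_\beta(p_\beta^{j+1})-\Phi_\beta(p_\beta^j)\le-\eta^2p_\beta^j+\eta z_\beta^j(p_\beta^j-a_\beta)+\frac{(1+\eta)\eta^2}{1-\eta^2}a_\beta.$$
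Also $\Phi_\beta(p^0_\beta)-\Phi_\beta(p^n_\beta)\le\theta+(1+\eta)a_\beta\Lambda$. Summing over $j,\beta$ and applying (A.4) gives
$$\bar P\le L\theta+(1+\eta)\Big(\eta+\frac1{1-\eta^2}\Big)\Delta\le L\theta+(1+3\eta)\Delta.$$
This implies (2). ∎

*Proof of Proposition 3.2.* For a stopping boundary $S$, let $D^S$ be the value of the problem that is idle from $S$ onward, with zero costs and unchanged states. This problem is normalized, and $D^S\le D$ at boundaries.

We maintain a boundary $S$ and a relay for the truncated problem with $\sum c_\beta\le Q$ pathwise. Initially $S=Q=L$ and the relay always pauses. While $Q>256$, we perform Steps 1 and 2.

*Step 1: improve the relay.* Apply Lemma 3.7(1). If the new relay saves more than $\eta^2Q$ in conditional expected cost, adopt it and repeat. Otherwise keep the current relay. These decisions are $\mathcal F_0$-measurable, and $\lceil\eta^{-2}\rceil+1$ repetitions suffice on every outcome. The resulting relay has $\mathbb E_0\sum c_\beta\le Q$ and prices satisfying
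$$h^q\le0,\qquad\mathbb E_0\sum q_\beta\le2\eta Q+3L\theta.$$

Take any ordinary strategy from $i_0$, and a stopping boundary $\zeta$ no later than the first boundary at which it is dead. Sum the inequality of Lemma 3.6 along this strategy up to $\zeta$. Using $W_0^q(i_0)=b_0$, $W^q_\zeta\le b_\zeta+1$ and (3.2), we obtain
$$\mathbb E_0\sum_{\beta<\zeta}c_\beta\le\mathbb E_0[\text{cost of the strategy before }\zeta]+2+C\eta Q.\tag{A.5}$$

*Step 2: shorten the horizon.* Let
$$S'=S\wedge\min\Big\{\beta:\sum_{\gamma\le\beta}c_\gamma>Q/2-1\Big\}.$$
Apply (A.5) to an optimal strategy for $D_0^{S'}(i_0)$, taking for $\zeta$ the minimum of $S'$ and its first dead boundary. The right side is at most $3+C\eta Q$.

If this strategy is alive at $S'<S$, then $\sum_{\beta<\zeta}c_\beta>Q/2-4$. By Markov's inequality, this event has conditional probability at most $12/Q+C\eta$. On this event, continuing optimally costs at most $1$. Therefore
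$$D_0^{S'}(i_0)\ge D_0^S(i_0)-12/Q-C\eta.$$
Keep the relay before $S'$ and let it idle afterward, paying at most one fee to reach a live state. Its total cost is at most $Q/2$. Replace $(S,Q)$ by $(S',Q/2)$.

After at most $\ell$ repetitions we have $Q=256$ and
$$D_0^S(i_0)\ge D_0(i_0)-0.05-C\eta\ell.\tag{A.6}$$

*Step 3: construct the subsolution.* Apply Lemma 3.7(2) to the final truncated problem. Then apply Lemma 3.5 to the resulting prices $q$. Put
$$\epsilon_\beta=\eta(q_\beta+258w_\beta)+\theta,\qquad\tilde W_\beta(i)=\hat W_\beta(i)-\mathbb E_\beta\sum_{\gamma\ge\beta}\epsilon_\gamma\quad(i\in[k]),$$
and $\tilde W_\beta(0)=0$. Since $W^q_\beta(0)\le0$, Lemma 3.6 shows that $\tilde W$ is a subsolution of the truncated problem. As $\Delta\le256$,
$$\tilde W_0(i_0)\ge\mathbb E_0\sum(c_\beta-q_\beta-\epsilon_\beta)\ge D_0^S(i_0)-C\eta-5L\theta.\tag{A.7}$$

The positive part of $\tilde W$ is again a subsolution. It vanishes from $S$ onward, because $D^S$ does. It is therefore a subsolution of the original normalized problem. By (A.6) and (A.7), it is at least $D_0(i_0)-1/2$ at the start, provided $c$ is small enough.

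Carry out this construction simultaneously from every boundary and live state. Extend each subsolution by zero before its start, and take the maximum. The number of successive calls is $O(\ell\cdot\eta^{-2}\cdot\ell^6)=O(\ell^9)$. ∎

*Proof of Theorem 3.1.* Start with the subsolution $W_\beta(i)=-B(L-\beta)$ on live states. It satisfies $D-W\le2BL$.

Suppose that $D-W\le\delta$. Subtract $W_\beta$ of the current state from the first cost of each block. Add $W_{\beta+1}$ of the next state to its last cost, and divide all costs by $\delta$. The new problem is normalized, with boundary values $(D-W)/\delta$. If $W'$ is given by Proposition 3.2, then $W+\delta W'$ is a subsolution with error at most $\delta/2$.

Repeat until $\delta\le1/(4L)$. Then solve every block with terminal cost $W$, to accuracy $1/(4L)$. Concatenating these strategies loses at most $1/(2L)$ per block, so the result is within $1$ of optimal from every start.

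Throughout, $|W|\le BL$. The added terms telescope, so the normalized problem has size at most $3BL/\delta$. Each subproblem adds a single terminal cost of size $O(BL/\delta+L^2)$ and is solved to accuracy $L^{-3}$. A call therefore increases rank by at most
$$R_{k-1}(N,L^CB/\delta)+R_k(N/L,L^CB/\delta)+C.$$
There are $O(\ell^9)$ calls for each value of $\delta$, and these values form a geometric sequence. Summing proves the theorem. ∎

*Proof of Lemma 4.1.* Level $0$ is immediate. At higher levels, every stage target is $Y_t$ at a stopping time, so it is fair.

Suppose the controller enters stage $b$ in $\mathsf{wait}_s$ with $s=J_{b-1}$. The gadgets of its slot are on, so by induction it can match all their targets. In particular it passes the first valid trial. Validity is known when the choice in rule 2 is made. The controller can thus take exactly the exit door defining $J_b$, and the hint lets it leave with $J_b$. This proves the claim for gadgets that are on.

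Suppose instead that $s\ne J_{b-1}$. The gadgets of its slot are off, and $\gamma_{i-1}\ge1/n$. For each of them, the conditional probability of $J=O=1$ is at most $(1-1/n)/2$. Given the past, a trial is therefore valid with probability $4^{-n}$, and is both valid and passed with probability at most $4^{-n}/e$. Summing over the first valid trial shows that the controller misses the door defining $J_b$ with probability at least
$$(1-1/e)\big(1-(1-4^{-n})^{4^n}\big)>1/4.$$

On this event its exit bit and $J_b$ are generated at different stopping times. The event is known at the earlier time, and each bit is conditionally fair when it is generated. Thus each of the two ways for the bits to disagree has probability at least $1/16$.

In a gadget that is off, the controller enters the first stage with $s\ne J_0$. Iterating gives
$$\mathbb P[J=y,\ O=1-y]\ge8^{-(m_i-1)}/16=\gamma_i/2.\qquad∎$$

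*Proof of Theorem 4.2.* *Step 1: length and values.* Allow one step for each transfer in rules 1–4. The length $N_i$ of a level-$i$ gadget satisfies $N_0=1$ and
$$N_i\le m_i\big(4^n(2nN_{i-1}+4)+3\big)\le3nm_i4^nN_{i-1}.$$
Since $m\le n$ and $3n^24^n\le2^{4n}$, the total length is at most
$$8^{m_j}m_j2^{4nj}\le2^{4m_j+4nj}\le N.$$
Lemma 4.1 gives $v(\mathbb X^{\rm on})=0$ and $v(\mathbb X^{\rm off})\ge1-(1-\gamma_j)^{1/\gamma_j}\ge1-1/e$.

*Step 2: a dependency graph.* For each target $J$ we define a set of times $I(J)$ such that $J$ is a function of $(Y_t)_{t\in I(J)}$. At level $0$ it is the door time. For a stage target $J_b$, it consists of the stage's own exit-door times and the sets $I(J)$ of the gadgets in its slots.

Unwinding the definition of the modes shows that each $\chi_t$ is of one of three types.

- It is constant. We draw no arrow from $t$.
- It is a function of one earlier stage target $J_b$. We draw arrows from $t$ to all of $I(J_b)$.
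- It is a function of the mode of the enclosing level-$j$ gadget. We draw an arrow from $t$ to an extra vertex $*$.

We claim that a path starting in $I(J)$, for the target of a level-$i$ gadget, needs at least $m_1\cdots m_i$ arrows to leave that gadget. At level $0$ it needs one. A path starting in $I(J_b)$ either starts at an exit door, from which there is no arrow, or starts in the set $I(J)$ of a gadget in one of the slots. Arrows leaving that smaller gadget come from its mode. They lead into $I(J_{b-1})$ if $b>1$, and out of the enclosing gadget if $b=1$. The path must therefore cross all $m_i$ stages in turn, and the claim follows by induction.

Let $I_0$ be the union of $I(J)$ over the level-$j$ gadgets. Let $I_r$ be the set of times reachable from $I_0$ with at most $r$ arrows. If $r\le d-2$ and $t\in I_r$, then $\chi_t$ is the same function of $(Y_u)_{u\in I_{r+1}}$ in both models.

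*Step 3: the prediction processes.* Put $\mathcal H_r=\sigma(Z,(Y_u)_{u\in I_r})$, where $Z$ denotes the whole sequence. Let $\xi$ be bounded and $\mathcal H_r$-measurable. Write $\mathcal P_t=\sigma(Y_u,Z_u:u<t)$. Then
$$\mathbb E_t\xi=(1-\chi_t)\,\mathbb E[\xi|\mathcal P_t]+\chi_t\,\mathbb E[\xi|\mathcal P_t,Y_t\oplus Z_t].$$
By independence, both conditional expectations on the right are $\mathcal H_r$-measurable. They coincide if $t\notin I_r$. Hence, for $r\le d-2$, the variable $\mathbb E_t\xi$ is $\mathcal H_{r+1}$-measurable and is the same in both models.

The process $X$ is $\mathcal H_0$-measurable. By induction, $\hat X^r$ is the same $\mathcal H_r$-measurable variable in both models for every $r\le d-1$. ∎

*Proof of Corollary 4.3.* (1) In the extra coordinate at time $t$, record $\delta$ times a numerical code for the information revealed at that time. For small $\delta>0$ the filtration becomes natural. The probability space is finite, so all prediction processes converge pointwise as $\delta\to0$. The distance between the two expected signatures of rank $d$ tends to zero, while the values still differ by at least $1-1/e>1/2$.

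(2) Fix the algorithm's internal randomness. A transcript with $n$ draws prescribes a forest of $n$ paths and the values of $X$ on them. In each tree, select a path by always following the branch with the most leaves. Every branch off this path has at most $n/2$ leaves.

The conditional probability of the tree, given its starting history, is a conditional expectation along the selected path. The integrand is the indicator of the prescribed values of $X$, multiplied by the conditional probabilities of the side branches. By induction on $n$, this integrand is a function of $\hat X^{\lfloor\log n\rfloor}$ that does not depend on the model.

If $n<2^d$, every transcript thus has the same probability in both models. The algorithm's output has the same law in both, so it cannot lie in each of two disjoint intervals with probability above $1/2$. ∎

*Proof of Theorem 1.1.* (1) Fix $0<\alpha\le1$, and put
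$$\ell=\lceil C_1\alpha^{-1}\log(2/\alpha)\rceil,\qquad L=2^\ell,\qquad H=2C_0\ell^9/\alpha,\qquad A=4HL^{C_0\alpha}.$$
For a sufficiently large absolute constant $C_1$, we have $L^\alpha\ge2H$ and $A\le(2/\alpha)^C$. We claim that, when $N$ is a power of $L$ and $B\ge1$,
$$R_k(N,B)\le A^k(N^{C_0+1}B)^\alpha.$$
This holds for $k=0$ and for $N=1$. Otherwise Theorem 3.1, induction and summation of a geometric series give
$$R_k(N,B)\le HL^{C_0\alpha}\big(2A^{k-1}+A^kL^{-(C_0+1)\alpha}\big)(N^{C_0+1}B)^\alpha\le A^k(N^{C_0+1}B)^\alpha.$$

For general $N$, add idle steps up to the next power of $L$. This costs a factor at most $L^{(C_0+1)\alpha}\le(2/\alpha)^C$. With $B=N/\varepsilon$, we conclude that every model has an $\varepsilon$-optimal strategy of rank
$$R\le(2/\alpha)^{Ck}(N/\varepsilon)^{C\alpha}.$$
Choose $\alpha=(1+k^{-1}\log(N/\varepsilon))^{-1}$. Then $(N/\varepsilon)^\alpha\le2^k$, so $R+1$ satisfies the bound in (1).

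The strategy is adapted. By (3.1), its action at time $t$ is therefore a function of $(\hat X_t^{R+1},U_1,\dots,U_t)$. If $\mathbb Y\sim_{R+1}\mathbb X$, the same functions define a strategy in $\mathbb Y$ with the same expected cost. Thus $v(\mathbb Y)\le v(\mathbb X)+\varepsilon$, and symmetry proves (1).

(2) This is Theorem 4.2, after adding unused states and idle steps.

(3) If $k=o(\log N)$, then (1) gives
$$\log\mathsf r\le Ck\log\big(2+O(\log N)/k\big)=o(\log N).$$
Otherwise, along a subsequence, $k\ge\delta\log N$ for some $\delta>0$. Apply (2) with $m=2$ and $j=\lfloor\min\{(k-1)/6,\ (\log N)/512\}\rfloor$. It gives $\mathsf r\ge2^{j-1}\ge N^{\delta'}$ for some $\delta'>0$ and all large $N$ in the subsequence. ∎
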